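# Matroid Bandits without Communication: Optimal Regret Is a Sum of Maximum Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a stochastic matroid bandit, a controller repeatedly selects a basis and observes the rewards of its elements. We ask what happens when the $m$ elements are selected by $m$ agents, each of which sees only its own draw and cannot communicate. For independent Bernoulli rewards, we determine the optimal asymptotic regret on every matroid. Its constant is a sum of $m$ maximum flows, one for each element of the optimal basis, and it is attained by a deterministic anytime algorithm, KL-Flow. We then study the worst-case ratio of this constant to the centralized one. The ratio is a harmonic number for uniform matroids. Its maximum grows as $\log_2 m$ over graphic matroids and as $\Theta(\log^2 m)$ over cographic matroids, and equals $(m+1)/2$ over all matroids of rank $m$. We also characterize the matroids on which the ratio is one.

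**Keywords:** Multi-Armed Bandits; Matroids; Multi-Agent Learning; Maximum Flows; Regret Analysis

## 1. INTRODUCTION

Consider $m$ agents that must fill the leader positions of a networked system, or build a spanning tree by activating one link each. The admissible joint choices are the bases of a matroid, and the quality of each element has to be learned. Motivated by leader selection, Talebi and Proutiere [21] studied this problem for a central controller. They showed that the optimal regret after $T$ rounds is asymptotic to $c(\theta)\log T$, where

$$c(\theta)=\sum_{i\notin M^\star}\frac{\theta_{\sigma(i)}-\theta_i}{\mathrm{kl}(\theta_i,\theta_{\sigma(i)})}.\tag{1}$$

Here $\theta$ is the vector of mean rewards, $M^\star$ is the optimal basis, and $\sigma(i)$ is the worst element of $M^\star$ that $i$ can replace.

Formula (1) is the total regret constant of $m$ separate bandits: each optimal element $b$ competes with the elements of $\sigma^{-1}(b)$. This suggests handing one bandit to each agent and dispensing with the controller. *Can agents that never communicate attain (1), and if not, what can they attain?*

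A small example shows the obstacle. Take a triangle with edges $b_1,b_2,y$, and add an edge $x$ parallel to $b_2$. Let $b_1$ be the best edge and $b_2$ the second best, so that $\sigma(x)=\sigma(y)=b_2$. Neither $x$ nor $y$ alone can push $b_1$ out of the optimal tree. If both were better than $b_1$, however, its holder would have to move, and nobody could tell it so. That agent must therefore test one of them itself. In general, an agent must block every set of elements that could jointly displace its own. The cheapest way to do so is dual to a maximum flow.

### Contributions

(a) We propose KL-Flow, an algorithm without communication whose regret is at most $(c_{\rm s}(\theta)+o(1))\log T$, where $c_{\rm s}(\theta)$ is an explicit sum of maximum flows (Theorem 1).

(b) We prove that no uniformly good policy without communication has a smaller constant (Theorem 2). This holds even if the agents share randomness and trade roles over time.

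(c) We study the *price of silence* $\Gamma(G)=\sup_\theta c_{\rm s}(\theta)/c(\theta)$ of a matroid $G$. We determine when it equals one (Theorem 3) and give tight bounds for uniform, graphic, cographic and arbitrary matroids (Theorem 4). Locally decodable codes give a price of $\Omega(m^{1-\varepsilon})$ with only $O(m)$ elements.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4, 5 and 6 present the three contributions, and Section 7 concludes. The proofs are in the appendix.

## 2. RELATED WORK

Kveton et al. [12] introduced matroid bandits. The constant (1) extends the one found by Anantharam et al. [2] for uniform matroids. More recent algorithms, such as that of Chen and Honda [8], also use a single learner.

Decentralization has been studied extensively for uniform matroids, under the name of multi-player bandits. Liu and Zhao [16], Anandkumar et al. [1], and Besson and Kaufmann [3] state lower bounds under assumptions on how the players share the best arms. These bounds approach $m\,c(\theta)$ when the top means are close. When collisions can be detected, however, they can carry messages [5], and $c(\theta)$ itself is attainable [19].

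Bubeck, Budzinski and Sellke [7] and Liu and Sellke [15] exclude such messages, as we do. The former obtain regret $\tilde O(\sqrt T)$. The latter, for players who observe independent draws, determine the achievable dependence on the gap up to factors polynomial in $\log T$ and the number of arms. Neither identifies the constant in front of $\log T$. We know of no published result that does so without communication, or that treats general matroids in this setting.

We borrow several ideas. The change of measure is that of Lai and Robbins [13]. Estimating the parameter, following an optimal allocation, and testing the outcome is the scheme of [10, 14]. Common observations are a familiar way to synchronize agents; see, e.g., [17]. Flows through an element of a matroid are classical [20]. Our examples use locally decodable codes [11] and standard arguments on graph girth [4, 9].

## 3. MODEL AND OBJECTIVES

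### 3.1 Matroid Structure

Let $G$ be a loopless matroid of rank $m$ on a set $E$ of $d>m$ elements, with closure operator $\mathrm{cl}$. We follow the terminology of [18] and use two standard facts.

**PROPOSITION 1.**

*(i) The greedy algorithm returns a maximum-weight basis, however ties are broken. If the weights are distinct, this basis is unique and consists of the elements not spanned by heavier elements [18].*

*(ii) For any bases $B,M$, there is a bijection $\tau:M\setminus B\to B\setminus M$ such that $B-\tau(i)+i$ is a basis for every $i\in M\setminus B$ [6].*

#### 3.1.1 Routes and Flows

Fix an ordered basis $\beta=(b_1,\dots,b_m)$ and let $N$ be the set of remaining elements. Define

$$L_0=\emptyset,\qquad L_j=\mathrm{cl}\{b_1,\dots,b_j\},\qquad N_j=N\setminus L_{j-1}.$$

For $i\in N$, put $\sigma(i)=b_j$ if $i\in L_j\setminus L_{j-1}$. This is the last element of $\beta$ in the fundamental circuit of $i$.

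**DEFINITION 1.** *A* route *for $b_j$ is a set $S\subseteq N_j$ such that $b_j\in\mathrm{cl}(S\cup L_{j-1})$.*

Routes are nonempty. By the exchange property of closure, $\{i\}$ is a route for $b_j$ exactly when $\sigma(i)=b_j$. Any $S\subseteq N$ with $b_j\in\mathrm{cl}(S\cup L_{j-1})$ contains the route $S\cap N_j$.

Given capacities $u_i\ge0$, the *maximum flow* for $b_j$ is

$$\Phi_j(\beta,u)=\max_{x\ge0}\Big\{\sum_Sx_S:\ \sum_{S\ni i}x_S\le u_i\ \ \forall i\in N_j\Big\},$$

where $S$ ranges over the routes for $b_j$. By linear programming duality,

$$\Phi_j(\beta,u)=\min_{y\ge0}\Big\{\sum_{i\in N_j}u_iy_i:\ \sum_{i\in S}y_i\ge1\ \text{ for every route }S\Big\}.\tag{2}$$

A feasible $y$ in (2) is called a *cover*. An optimal cover can be chosen with entries in $[0,1]$.

In a graphic matroid, $\Phi_j$ is the ordinary maximum flow between the ends of $b_j$, after the earlier tree edges are contracted and the other tree edges are deleted.

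### 3.2 MAB Model

The rewards $X_i(n)$ are independent over elements $i$ and rounds $n$, and $X_i(n)$ is Bernoulli with mean $\theta_i$. There are $m$ numbered agents, who know $G$ and may share a random seed.

In round $n$, agent $a$ picks $A_a(n)\in E$ and observes $X_{A_a(n)}(n)$ and nothing else. A policy is *silent* if each pick depends only on the seed and that agent's past observations. No agent can then influence what another sees. Agents who pick the same element in the same round see the same draw, as in the sensing models of [3, 16].

If the picks form a basis $M$, the team earns $\sum_{i\in M}X_i(n)$. Otherwise the round is *infeasible* and the team earns nothing. Remark 1 treats milder penalties. Let $\mu^\star$ be the largest mean reward of a basis. The *loss* of a round is $\mu^\star-\sum_{i\in M}\theta_i$ if it is feasible and $\mu^\star$ otherwise. The regret $R^\pi(T)$ of a policy $\pi$ is its expected total loss over $T$ rounds.

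Let $\Theta$ be the set of vectors in $(0,1)^d$ with distinct entries. For $\theta\in\Theta$, list the optimal basis $M^\star$ by decreasing means as $\beta=(b_1,\dots,b_m)$. The map $\sigma$ then agrees with that in (1). Write $\Delta_i=\theta_{\sigma(i)}-\theta_i$ for $i\in N$, and note that

$$\theta_i<\theta_{\sigma(i)}\le\theta_{b_j}\qquad\text{for all }i\in N_j.\tag{3}$$

With $\mathrm{kl}$ the Bernoulli Kullback–Leibler divergence, define

$$u^j_i=\frac{\Delta_i}{\mathrm{kl}(\theta_i,\theta_{b_j})},\qquad F_j(\theta)=\Phi_j(\beta,u^j),\qquad c_{\rm s}(\theta)=\sum_{j=1}^mF_j(\theta).\tag{4}$$

Routes with one element carry a total flow of exactly $c(\theta)$. Hence $c_{\rm s}(\theta)\ge c(\theta)$, and the excess is due to longer routes.

## 4. THE KL-FLOW ALGORITHM

KL-Flow runs in epochs $k=1,2,\dots$. A small common sample gives all agents the same tentative basis and the same exploration schedule. Agent $j$ is responsible for one element $\hat b_j$ of this basis, its *anchor*. It needs to verify only that its anchor belongs to the optimal basis.

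The verification uses the following test. Let $t_i$ and $\hat\theta_i$ be the number and the average of the agent's observations of $i$ in Steps 1–3 of the first $k$ epochs. Put

$$f_k=k^2+k,\qquad \ell=\hat\theta_{\hat b_j}-\sqrt{f_k/(2t_{\hat b_j})},\qquad \mathrm{kl}^+(x,z)=\mathrm{kl}(x,z)\mathbf 1\{x<z\}.$$

Agent $j$ is *confident* if

$$\sum_{i\in C-\hat b_j}t_i\,\mathrm{kl}^+(\hat\theta_i,\ell)>f_k\qquad\text{for every circuit }C\ni\hat b_j.\tag{5}$$

**Algorithm 1: KL-Flow, epoch $k$**

1. **Pilot.** For each $i\in E$, all agents pick $i$ for one round. Let $p=p(k)$ be the vector of averages of all pilot observations so far. The greedy algorithm on $p$, with ties broken by label, gives the anchors $\hat b_1,\dots,\hat b_m$ in order.

2. **Rotation.** The agents play each of the $m$ cyclic shifts of the anchors for $k^2$ rounds.

3. **Exchange.** Skip this step if $p\notin\Theta$. Otherwise compute from $p$ the map $\sigma$, the sets $N_j$, and an optimal cover $y^j$ for each $F_j(p)$, using a fixed rule. For each $j$ and each $i\in N_j$ in turn, spend
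$$\min\Big\{k^2,\Big\lceil\frac{(2k-1)(1+k^{-1/4})\,y^j_i}{\mathrm{kl}(p_i,p_{\hat b_j})}\Big\rceil\Big\}$$
rounds as follows. Agent $j$ picks $i$. The agent anchored at $\sigma(i)$, if different from $j$, picks $\hat b_j$. All others pick their anchors.

4. **Check.** Each agent evaluates (5). For $dk^3$ rounds, confident agents pick their anchors. The others pick every element $k^3$ times, in label order, and compute the greedy basis $B'$ of the averages from these rounds, with ties broken by label.

5. **Exploitation.** For $\lceil e^{k^2}\rceil$ rounds, agent $j$ picks its anchor if it is confident or if $\hat b_j\in B'$. Otherwise, if $j$ is the $r$-th smallest index with $\hat b_j\notin B'$, it picks the $r$-th element of $B'\setminus\{\hat b_1,\dots,\hat b_m\}$ in label order.

The lengths of all steps are determined by the pilot data, so the agents stay synchronized. In Step 3 the team always replaces $\sigma(i)$ by $i$, whichever agent takes the sample. Once the pilot order is correct, each such sample costs exactly $\Delta_i$.

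**THEOREM 1.** *The policy $\pi=$ KL-Flow is silent and satisfies $R^\pi(T)=O(\log^2T)$ for every $\theta\in[0,1]^d$. For every $\theta\in\Theta$,*

$$R^\pi(T)\le c_{\rm s}(\theta)\log T+O(\log^{7/8}T),$$

*and the expected number of infeasible rounds is $O(\sqrt{\log T})$. The implied constants depend on $G$ and $\theta$.*

**Implementation.** Both the test (5) and the separation problem for (2) amount to finding a shortest circuit through a given element. This is a sorting problem for uniform matroids, a shortest path problem for graphic matroids, and a minimum cut problem for cographic matroids. We make no efficiency claim for general matroids.

## 5. LOWER BOUND

Call a policy *uniformly good* if $R^\pi(T)=o(T^\alpha)$ for all $\alpha>0$ and all $\theta\in\Theta$.

**THEOREM 2.** *For every uniformly good silent policy $\pi$ and every $\theta\in\Theta$,*

$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge c_{\rm s}(\theta).$$

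Thus KL-Flow is asymptotically optimal among silent policies, on every matroid and at every $\theta\in\Theta$.

**REMARK 1.** Suppose that an infeasible round instead earns the reward of an independent subset of the picks, chosen by a fixed rule from the picks alone. Theorem 1 is unaffected. Theorem 2 remains valid at every $\theta$ with $\max_i\Delta_i\le\theta_{b_m}$. This condition always holds on uniform matroids, so both collision penalties of [16] are covered.

## 6. THE PRICE OF SILENCE

We now compare $c_{\rm s}$ with $c$ through $\Gamma(G)=\sup_{\theta\in\Theta}c_{\rm s}(\theta)/c(\theta)$. This quantity is purely combinatorial.

**PROPOSITION 2.** *With the maximum taken over ordered bases $\beta$ and capacities $u\ge0$ on $N$ of total sum one,*

$$\Gamma(G)=\max_{\beta,u}\ \sum_{j=1}^m\Phi_j(\beta,u).$$

The splitting suggested by (1) is valid for all parameters only on very simple matroids.

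**THEOREM 3.** *If every connected component of $G$ has rank one or is a circuit, then $\Gamma(G)=1$. For every other matroid, $\Gamma(G)\ge3/2$.*

Beyond these, the price depends strongly on the type of matroid.

**THEOREM 4.** *Let $\nu=\min(m,d-m)$.*

*(i) If $G$ is uniform, then $\Gamma(G)=1+\frac12+\dots+\frac1\nu$.*

*(ii) If $G$ is graphic, then $\Gamma(G)\le\log_2(m+1)$. Some graphic matroid attains equality whenever $m+1$ is a power of two.*

*(iii) The supremum of $\Gamma(G)$ over cographic matroids of rank $m$ is $\Theta(\log^2m)$.*

*(iv) Every matroid satisfies $\Gamma(G)\le(\nu+1)/2$. For every $m$, some binary matroid has $\Gamma(G)=(m+1)/2$.*

*(v) For every $\varepsilon>0$, there are representable matroids of arbitrarily large rank with $d=O_\varepsilon(m)$ and $\Gamma(G)=\Omega_\varepsilon(m^{1-\varepsilon})$.*

In particular, the factor $m$ that results from every agent learning the whole optimal basis is never necessary for $m\ge2$. The price is large when each optimal element has many short disjoint routes. Locally decodable codes have this property, and they supply the examples in (iv) and (v).

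## 7. CONCLUSION

We have determined the optimal asymptotic regret of matroid bandits without communication. The centralized constant depends on the matroid only through $\sigma$, whereas the silent constant also involves the longer routes. These account for prices of order $\log m$, $\log^2m$ and $m$.

Two questions remain. First, is $\Gamma(G)=O(\log^2m)$ in every proper minor-closed class of binary matroids? Second, what can a single policy attain on general matroids if agents picking the same element see independent draws? The proof of Theorem 2 applies unchanged in that model, but KL-Flow relies on common draws.

## APPENDIX

## A. PROOF OF THEOREM 1

Let $n_k=O(k^3)$ be a deterministic bound on the total length of Steps 1–3 over the first $k$ epochs. An agent's past determines both its next pick and whether that round counts toward its test. We may therefore regard its counted observations as read from $d$ independent i.i.d. sequences, one per element.

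**LEMMA 1.** *Let $\theta\in[0,1]^d$. With probability at least $1-m(n_k+1)^{2d}e^{-f_k}$, the anchor of every agent that is confident in epoch $k$ belongs to every optimal basis.*

PROOF. Fix an agent $j$. For given integers $t_i,s_i$, the probability that the first $t_i$ terms of sequence $i$ sum to $s_i$ for all $i$ is at most $\exp(-\sum_it_i\mathrm{kl}(s_i/t_i,\theta_i))$. By a union bound,

$$\sum_{i\in E}t_i\,\mathrm{kl}(\hat\theta_i,\theta_i)\le f_k\tag{6}$$

except with probability $(n_k+1)^{2d}e^{-f_k}$.

Assume (6). Pinsker's inequality gives $\theta_{\hat b_j}\ge\ell$. Suppose an optimal basis omits $\hat b_j$, and let $C$ be the fundamental circuit of $\hat b_j$ in that basis. Optimality gives $\theta_i\ge\theta_{\hat b_j}\ge\ell$ for all $i\in C$. Hence $\mathrm{kl}^+(\hat\theta_i,\ell)\le\mathrm{kl}(\hat\theta_i,\theta_i)$ on $C$, and (5) fails. A union bound over the agents finishes the proof. □

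**Loss in Step 5.** Let $\theta\in[0,1]^d$, and let $g$ be the smallest nonzero difference between two means, with $g=1$ if there is none. All agents that are not confident see the same draws in Step 4, so they compute the same $B'$. By Hoeffding's inequality and Proposition 1(i), $B'$ is optimal except with probability $2de^{-g^2k^3/2}$.

Suppose that $B'$ is optimal and that the event of Lemma 1 holds. If all agents are confident, their anchors form an optimal basis. Otherwise every confident agent's anchor lies in $B'$, so the picks in Step 5 form exactly $B'$. The expected number of rounds of Step 5 without an optimal basis, over all epochs, is therefore at most

$$\sum_k\lceil e^{k^2}\rceil\Big(m(n_k+1)^{2d}e^{-k^2-k}+2de^{-g^2k^3/2}\Big)<\infty.$$

At most $K=\lfloor1+\sqrt{\log T}\rfloor$ epochs begin by time $T$. Steps 1–4 of epoch $k$ last $O(k^3)$ rounds, and each round loses at most $m$. Thus $R^\pi(T)=O(K^4)=O(\log^2T)$.

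**A good event.** From now on let $\theta\in\Theta$. Let $\mathcal E_k$ be the event that

- $\|p(h)-\theta\|_\infty\le h^{-1/3}$ for all integers $h\in[\sqrt k,k]$, and
- $\|\hat\theta-\theta\|_\infty\le k^{-1/3}$ in every agent's test of epoch $k$.

Since $k\le t_i\le n_k$, Hoeffding's inequality gives

$$\mathbb P(\mathcal E_k^c)\le2dk\,e^{-2k^{1/6}}+2md\,n_k\,e^{-2k^{1/3}}.$$

Hence $\sum_kk^3\,\mathbb P(\mathcal E_k^c)<\infty$. Steps 1–4 of the epochs in which $\mathcal E_k$ fails thus contain $O(1)$ rounds in expectation.

Now assume $\mathcal E_k$, with $k$ larger than a constant depending on $G$ and $\theta$. For each $h\in[\sqrt k,k]$, the vector $p(h)$ lies in $\Theta$ and orders $E$ as $\theta$ does. Epoch $h$ therefore uses the true anchors $b_j$, the true map $\sigma$ and the true routes. Its exchange counts are $O(h)$, so the cap $h^2$ is inactive.

**All agents are confident.** The rotations give each agent at least $\sum_{\sqrt k\le h\le k}h^2\ge k^3/4$ observations of each element of $M^\star$. In particular, agent $j$ has $\ell=\theta_{b_j}+O(k^{-1/3})$. Let $C$ be a circuit containing $b_j$.

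If $C$ contains some $b_r$ with $r>j$, that element alone contributes $\Omega(k^3)>f_k$ to (5).

Otherwise $S=C\cap N_j$ is a route for $b_j$. By (3), uniformly over $i\in S$ and $h\in[\sqrt k,k]$,

$$\mathrm{kl}^+(\hat\theta_i,\ell)\ge\big(1-O(h^{-1/3})\big)\,\mathrm{kl}\big(p_i(h),p_{b_j}(h)\big).$$

The cover used in epoch $h$ gives $S$ weight at least one. Summing over the observations from Step 3, we obtain

$$\begin{aligned}\sum_{i\in S}t_i\,\mathrm{kl}^+(\hat\theta_i,\ell)&\ge\sum_{\sqrt k\le h\le k}(2h-1)(1+h^{-1/4})\big(1-O(h^{-1/3})\big)\\&\ge\big(1+\tfrac12k^{-1/4}\big)(k^2-k)>f_k.\end{aligned}$$

So (5) holds for every agent.

**Loss in Steps 1–4.** It follows that Steps 2 and 4 lose nothing. Step 1 has $d$ rounds, and these are the only infeasible rounds of the epoch. The capacities in (4) at $p(k)$ and at $\theta$ agree up to factors $1+O(k^{-1/3})$, as do the gaps $\Delta_i$. Since the routes coincide, the same is true of the flows. Step 3 therefore loses at most

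$$md+(2k-1)(1+k^{-1/4})\sum_j\sum_{i\in N_j}\frac{\Delta_i\,y_i^j}{\mathrm{kl}(p_i,p_{b_j})}\le(2k-1)\,c_{\rm s}(\theta)+O(k^{3/4}).$$

Summing over $k\le K$ gives $R^\pi(T)\le c_{\rm s}(\theta)K^2+O(K^{7/4})$, with $O(K)$ infeasible rounds in expectation. Substituting the value of $K$ proves the theorem. □

## B. PROOF OF THEOREM 2

Let $t_{ai}$ be the number of rounds up to $T$ in which agent $a$ picks $i$. Let $W_{aj}$ be the fraction of the $T$ rounds in which the team plays $M^\star$ and agent $a$ picks $b_j$. All row and column sums of $W$ are at most one. Define

$$V_{aj}=\sum_{i\in N_j}\Delta_it_{ai}.$$

**LEMMA 2.** *On every sample path, the total loss is at least $\sum_{a,j}W_{aj}V_{aj}$.*

PROOF. It suffices to show that round $n$ loses at least

$$z(n)=\sum_{a,j:\,A_a(n)\in N_j}W_{aj}\,\Delta_{A_a(n)}.$$

Suppose the picks form a basis $M$. Apply Proposition 1(ii) with $B=M^\star$. Each $\tau(i)$ lies in the fundamental circuit of $i$, so $\theta_{\tau(i)}\ge\theta_{\sigma(i)}$. As in [21], the loss is then at least $\sum_{i\in M\setminus M^\star}\Delta_i$. This is at least $z(n)$ by the bound on row sums.

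Suppose instead that the round is infeasible. By (3), $\Delta_i\le\theta_{b_j}$ for $i\in N_j$. The bound on column sums gives $z(n)\le\sum_j\theta_{b_j}=\mu^\star$, which is the loss.

In the setting of Remark 1, extend the rewarded independent set $I$ to a basis using elements of $M^\star$. The loss is at least $\sum_{i\in I\setminus M^\star}\Delta_i+(m-|I|)\theta_{b_m}$. This is again at least $z(n)$ when $\max_i\Delta_i\le\theta_{b_m}$. □

**LEMMA 3.** *Fix $\varepsilon\in(0,1)$, an agent $a$, and a route $S$ for $b_j$. Then $\mathbb P_\theta(\mathcal A)\to0$ as $T\to\infty$, where*

$$\mathcal A=\Big\{t_{a,b_j}\ge\varepsilon T,\ \ \sum_{i\in S}t_{ai}\,\mathrm{kl}(\theta_i,\theta_{b_j})\le(1-\varepsilon)\log T\Big\}.$$

PROOF. Choose $\lambda\in\Theta$ equal to $\theta$ outside $S$. For $i\in S$, take $\lambda_i>\theta_{b_j}$ so close to $\theta_{b_j}$ that

$$(1-\varepsilon)\,\mathrm{kl}(\theta_i,\lambda_i)\le(1-\varepsilon/2)\,\mathrm{kl}(\theta_i,\theta_{b_j}).$$

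Under $\lambda$, the element $b_j$ is spanned by better elements and so is not in the optimal basis. Every round in which it is picked has loss bounded away from zero. Markov's inequality gives $\mathbb P_\lambda(\mathcal A)=o(T^{\alpha-1})$ for all $\alpha>0$.

Because the policy is silent, $\mathcal A$ is determined by the seed and the observations of agent $a$. The log-likelihood ratio of these data between $\theta$ and $\lambda$ is

$$\Lambda=\sum_{i\in S}\sum_{s\le t_{ai}}Z_{i,s},$$

where, under $\theta$, each sequence $(Z_{i,s})_s$ is i.i.d. with mean $\mathrm{kl}(\theta_i,\lambda_i)$.

On $\mathcal A$ we have $t_{ai}=O(\log T)$ for $i\in S$, and $\sum_{i\in S}t_{ai}\mathrm{kl}(\theta_i,\lambda_i)\le(1-\varepsilon/2)\log T$. By the strong law of large numbers, the centered partial sums of $O(\log T)$ terms are uniformly $o(\log T)$. Hence

$$\mathbb P_\theta\big(\mathcal A,\ \Lambda>(1-\varepsilon/4)\log T\big)\to0.$$

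The rest of $\mathcal A$ has $\mathbb P_\theta$-probability at most $T^{1-\varepsilon/4}\,\mathbb P_\lambda(\mathcal A)$, which also tends to zero. □

To prove the theorem, fix $\varepsilon<1/(m+1)$ and apply Lemma 3 to the finitely many triples $(a,j,S)$. With probability tending to one, whenever $W_{aj}\ge\varepsilon$, the vector

$$y_i=\frac{t_{ai}\,\mathrm{kl}(\theta_i,\theta_{b_j})}{(1-\varepsilon)\log T},\qquad i\in N_j,$$

is a cover for $b_j$. By (2) and (4), this implies $V_{aj}\ge(1-\varepsilon)F_j(\theta)\log T$.

Each column sum of $W$ equals the fraction of rounds in which $M^\star$ is played, which tends to one in probability. Entries below $\varepsilon$ contribute at most $m\varepsilon$ to a column. By Lemma 2, with probability tending to one, the total loss is at least

$$\big(1-(m+1)\varepsilon\big)(1-\varepsilon)\,c_{\rm s}(\theta)\log T.$$

The loss is nonnegative, so we may take expectations and then let $\varepsilon\to0$. □

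## C. PROOFS FOR SECTION 6

### C.1 Proposition 2

Each $\Phi_j$ is continuous, nondecreasing and positively homogeneous in $u$. Given $\theta\in\Theta$, put $u_i=\Delta_i/\mathrm{kl}(\theta_i,\theta_{\sigma(i)})$. Then $\sum_iu_i=c(\theta)$, and $u_i^j\le u_i$ on $N_j$ by (3). This proves the upper bound on $\Gamma(G)$.

Conversely, fix $\beta$ and a positive vector $u$ with distinct entries. For small $\delta>0$, set

$$\theta_{b_j}=\tfrac12+(m-j)\delta^2,\qquad\theta_i=\tfrac12-\delta/u_i\quad(i\in N).$$

The ordered optimal basis is $\beta$, and $2\delta u_i^j\to u_i$ as $\delta\to0$. Hence $c_{\rm s}(\theta)/c(\theta)\to\sum_j\Phi_j(\beta,u)/\sum_iu_i$. Such vectors $u$ are dense, which proves the lower bound. □

We will use the following consequence. If, for every $\beta$, there are covers $y^1,\dots,y^m$ giving each element total weight at most $\gamma$, then $\Gamma(G)\le\gamma$.

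### C.2 Theorem 4

**(i) Uniform matroids.** The routes for $b_j$ are the subsets of $N$ of size at least $r=m-j+1$. There are none if $r>d-m$. Otherwise the constant $1/r$ is a cover, so $\Phi_j\le1/r$ when the capacities sum to one. For equal capacities, spreading the flow evenly over all $r$-subsets attains this value. Summing over $r\le\nu$ proves (i).

**(ii) Graphic matroids.** Represent $G$ by a connected multigraph on $v=m+1$ vertices. The edge $b_j$ joins two components $A,A'$ of the forest $\{b_1,\dots,b_{j-1}\}$. Every route for $b_j$ contains an edge leaving $A$ and an edge leaving $A'$, possibly the same one.

Give each edge of $N_j$ leaving $A$ the weight $\frac12\log_2(|A\cup A'|/|A|)$. Do the same for $A'$, adding the weights if both apply. The two weights sum to at least one, since $(|A|+|A'|)^2\ge4|A||A'|$, so this is a cover. As $j$ increases, the weights that an edge receives through one endpoint telescope to at most $\frac12\log_2v$. Its total weight is thus at most $\log_2v$.

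For tightness, let $v=2^L$. Choose $\beta$ to merge the vertices into blocks of size $2$, then $4$, and so on. Let $N$ consist of new edges of unit capacity forming a complete bipartite graph between the two final halves. The total capacity is $v^2/4$.

Consider a merge of two blocks of size $s\le v/4$. Pair up their vertices and connect each pair through each vertex of the opposite half. This gives $sv/2$ disjoint routes. There are $v/(2s)$ such merges, so each of these $L-1$ levels contributes at least $v^2/4$. The last merge contributes $v^2/4$ through routes with one edge. Hence $\Gamma(G)\ge L$.

**(iii) Cographic matroids.** Let $G$ be the bond matroid of a connected multigraph. Then $N$ is a spanning tree, and we call the $b_j$ *chords*. Let $H_j$ be the graph with edges $N\cup\{b_{j+1},\dots,b_m\}$. Give tree edges length $u_i$ and chords length zero.

A set $S\subseteq N_j$ is a route exactly when its removal separates the ends of $b_j$ in $H_j$. The edges of $N\setminus N_j$ are bridges of $H_j+b_j$, so they lie on no path between these ends. We claim that

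$$\Phi_j(\beta,u)=\text{the distance in }H_j\text{ between the ends of }b_j.\tag{7}$$

The indicator of the tree edges of a shortest path is a cover, which gives one inequality. For the other, grow a ball around one end of $b_j$. For each radius smaller than the distance, the edges leaving the ball contain a route. Edge $i$ leaves the ball for a set of radii of measure at most $u_i$. Integrating over the radius gives a flow of the required value.

*Upper bound.* We use a weighted form of the girth bound for sparse graphs; compare [4]. A multigraph with total length one and cycle space of dimension $r\ge1$ has a cycle of length at most $4\log_2(2r)/r$.

To see this, apply the following operations as long as possible:

- delete a vertex of degree at most one;
- suppress a loopless vertex of degree two, adding the two lengths;
- delete an edge longer than $2/r$.

The last operation occurs fewer than $r/2$ times and lowers the dimension by at most one each time. The others preserve the dimension, so a cycle survives. The final graph has a loop or has minimum degree at least three. In the latter case it has at most $2r$ vertices, and so contains a cycle with at most $2\log_2(2r)$ edges. All its edges have length at most $2/r$, which proves the bound.

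Now let the capacities sum to one, and apply this bound to $N$ together with the $r$ chords of largest flow. In the resulting cycle, let $b_j$ be the chord of smallest index. The rest of the cycle lies in $H_j$. By (7), the $r$-th largest flow is at most $4\log_2(2r)/r$. Summing over $r\le m$ gives $\Gamma(G)=O(\log^2m)$.

*Lower bound.* Let $N$ be a path on the vertices $0,\dots,2^L$, with edges of length $2^{-L}$. We add chords in the order $b_m,b_{m-1},\dots$, greedily as in [9]. By (7), the flow of a chord is the distance between its ends just before it is added. The first chord joins $0$ and $2^L$, which makes $G$ loopless.

In stage $s=4,\dots,L$, we add $2^{s-3}$ disjoint chords between odd multiples of $2^{L-s}$. Call all multiples of $2^{L-s}$ *grid points*. Throughout the stage, chords end only at grid points, and each grid point meets at most one chord. Contracting the chords gives a graph on the grid points with maximum degree four and edges of length $2^{-s}$. So fewer than $4^{\rho+1}$ grid points lie within distance $\rho2^{-s}$ of a given one.

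Take $\rho=\lfloor s/2\rfloor-2$. Before each addition, more than $2^{s-2}\ge4^{\rho+1}$ odd multiples are unused. Two of them are therefore at distance at least $(\rho+1)2^{-s}$, and we join them.

Stage $s$ thus contributes at least $(\lfloor s/2\rfloor-1)/8$. The total flow is $\Omega(L^2)$, and fewer than $2^{L-2}$ chords are used. Taking $L=\lfloor\log_2m\rfloor+2$ and adding arbitrary chords to reach rank $m$ proves (iii).

**(iv) Arbitrary matroids.** If $b_j$ has a route, it is spanned by $N\cup\{b_1,\dots,b_{j-1}\}$. Removing all such $b_j$ from $E$ leaves a spanning set, so at most $\nu$ indices $j$ have a route.

For each such $j$, put $y_i^j=1$ if $\sigma(i)=b_j$, and $y^j_i=1/2$ on the rest of $N_j$. This is a cover, because a route $\{i\}$ must have $\sigma(i)=b_j$. Use the zero cover for the other indices. Each element receives total weight at most $1+(\nu-1)/2$.

For tightness, let $b_1,\dots,b_m$ be the unit vectors of $\mathbb F_2^m$. Let $N$ contain a new element of unit capacity for every vector whose last coordinate is one. Each of these is by itself a route for $b_m$, so $\Phi_m=|N|$. For $j<m$, the pairs $\{x,x+b_j\}$ partition $N$ into routes, so $\Phi_j\ge|N|/2$. Hence $\Gamma(G)\ge(m+1)/2$.

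**(v) Matroids of linear size.** Fix an integer $s\ge1/\varepsilon$ and let $q$ be a large prime. We use the Reed–Muller code of polynomials on $\mathbb F_q^s$ of total degree at most $q-2$. Its dimension is $m=\binom{q-2+s}{s}=\Theta_s(q^s)$.

Let $N$ consist of the $q^s$ evaluation functionals, with unit capacities. Choose a basis among them, and let $\beta$ consist of new parallel copies of its elements. The resulting matroid has $d=q^s+m=O_s(m)$ elements.

On any line, the value of a polynomial of degree at most $q-2$ at one point is a linear combination of its values at the other $q-1$ points. The lines through the point of $b_j$ therefore give $(q^s-1)/(q-1)\ge q^{s-1}$ disjoint routes. Hence

$$\Gamma(G)\ge\frac{m\,q^{s-1}}{q^s}=\Omega_s\big(m^{1-1/s}\big).\qquad\square$$

### C.3 Theorem 3

A minimal route for $b_j$ lies in the connected component of $b_j$. By Proposition 2, $\Gamma(G)$ is thus the largest price among the components that are not coloops. If such a component has rank one or is a circuit, it has $\nu=1$, and its price is one by Theorem 4(iv).

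Otherwise some component has rank and corank at least two. Fix a basis of it, and join each element outside the basis to the basis elements of its fundamental circuit. This bipartite graph is connected exactly when the matroid is [18]. Here it is connected and has at least two vertices on each side, so it contains a path on four vertices.

Contract the basis elements outside this path, and delete the other elements outside it. The bipartite graph of the resulting minor is the subgraph induced by the path. The minor is therefore connected, with rank two and four elements. It is either uniform or a triangle with one edge doubled.

In both cases we can name its elements $b,b',x,y$ so that nothing is parallel to $b$ and $x,y$ are not parallel. Form an ordered basis from the contracted elements followed by $b,b'$. Give $x$ and $y$ capacity $1/2$ and all other elements capacity zero. Then $\{x,y\}$ is a route for $b$, while $\{x\}$ and $\{y\}$ are routes for $b'$. The flows sum to at least $3/2$. □
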